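\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rema}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bN}{\mathbb N}
\newcommand{\bD}{\mathbb D}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bF}{\mathbb F}
\newcommand{\1}{\mathbf 1}
\newcommand{\bfL}{\mathbf L}
\newcommand{\bfU}{\mathbf U}
\newcommand{\bfV}{\mathbf V}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\od}{\mathrm d}
\newcommand{\ep}{\varepsilon}
\newcommand{\eqlaw}{\overset{\mathrm{law}}{=}}

\begin{document}

\title[A coupling proof of the grid-sampling limit theorem]{A coupling proof of the limit theorem for grid-sampling random measures}
\author{Claude}
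\date{Autonomous unpublished manuscript}

\begin{abstract}
Bender and Thuan showed that the random measures which describe the execution of a randomized control on a time grid converge, as the grid is refined, to Lebesgue measure, white noise and a Poisson random measure. Their proof goes through semimartingale characteristics and a functional limit theorem for triangular arrays. We give a short proof by coupling, which needs neither a functional limit theorem nor a tightness criterion. Doob's inequality reduces the problem to step integrands and finitely many jumps. In that case the Brownian parts are obtained by running the same Brownian motions with nearby clocks, and the jump parts coincide with probability tending to one. The argument also covers unbounded integrands and gives convergence in a distance based on the uniform norm, which is stronger than weak convergence in the Skorokhod topology.

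\bigskip

\noindent\textbf{Keywords.} Coupling; Grid sampling; Martingale measures; Poisson random measures; Reinforcement learning; Weak convergence.
\end{abstract}

\maketitle

\section{Introduction}

In the approach to continuous-time reinforcement learning initiated by Wang, Zariphopoulou and Zhou \cite{WZZ20}, an agent explores by drawing its actions at random. An independent draw at every instant cannot be realized as a jointly measurable process, see \cite{Su06}. One therefore draws only at the points of a finite grid, as in \cite{GRZ24,STZ24}, and asks what happens when the grid is refined.

Bender and Thuan \cite{BT24} studied this question for systems with controlled diffusion and controlled jumps. They combine the draws and the noise of the system into random measures, and their main result \cite[Theorem 2.7]{BT24} identifies the joint limit of these measures. It is the basis of their \emph{grid-sampling limit SDE}, see also \cite{BT24b}. The proof verifies the hypotheses of a limit theorem of Jacod and Shiryaev \cite[Theorem VIII.2.29]{JS03}. A revised version of \cite{BT24} has appeared as \cite{BT26}. Our numbering and our description of the existing proof refer to the preprint of September 2024 and have not been checked against the journal version.

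Related convergence results concern the controlled state rather than the driving measures. For diffusions without jumps, Jia, Ouyang and Zhang \cite{JOZ25} derive weak error rates from the regularity theory of partial differential equations. Both \cite{JOZ25} and Carmona and Lauri\`ere \cite{CL25} obtain strong convergence when the volatility is not controlled.

The purpose of this article is to prove the theorem of Bender and Thuan, in full generality, by a direct construction. It rests on three observations. First, the \emph{means} of the intensity measures do not depend on the grid. Integrands can therefore be approximated for all grids and for the limit at once. Second, on disjoint sets the Brownian random measure consists of independent Brownian motions, each run with the time that the draws spend in the respective set. These clocks obey a law of large numbers. Third, finitely many jumps eventually fall into different cells of the grid. From then on they receive independent uniform marks, exactly as they do in the limit.

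The ingredients are classical. The representation of orthogonal continuous martingales by time-changed independent Brownian motions is due to Knight \cite{Kn71}, and its use for limit theorems is familiar from the work of Kurtz \cite{Ku80}. We need only a conditionally Gaussian case, which amounts to comparing covariances. The reduction to simple integrands follows the usual approximation scheme for weak convergence, compare \cite[Theorem 3.2]{Bi99}. Independent marking is used in \cite[Appendix B.3]{BT24} to construct the limit Poisson random measure. The removal of small jumps, and the event that no cell contains two large jumps, occur in \cite[Subsection 3.2]{BT24}. There they serve to compare a process with its step interpolation, whereas we use them to compare it with the limit itself.

\subsection*{Structure of this article}
Section \ref{sec:main} introduces the random measures, states the theorem of Bender and Thuan (Theorem \ref{thm:limit}) and a stronger form of it (Theorem \ref{thm:uniform}), and compares the two proofs. Both theorems are proved in Section \ref{sec:proof}. Appendix \ref{app} states the textbook facts on random measures that we use. No lemma of \cite{BT24} is assumed.

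\subsection*{Notations}
We write $\bR^q_0:=\bR^q\setminus\{0\}$, $|\cdot|$ for the Euclidean norm, and $\delta_y$ for the unit mass at $y$. The horizon $T\in(0,\infty)$ and the dimensions $d,m,p,q\in\bN$ are arbitrary, and
\[
\bfU:=(0,T]\times[0,1]^d,\qquad \bfV:=(0,T]\times\bR^q_0\times[0,1]^d .
\]
For a random measure or martingale measure $M$ on one of these spaces, $(H\bullet M)_t$ is the integral of $H$ against $M$ up to and including time $t$. Vectors are integrated componentwise.

\subsubsection*{Path space}
Let $\bD_T(\bR^m)$ be the space of c\`adl\`ag paths $x\colon[0,T]\to\bR^m$, and put $\|x\|_\infty:=\sup_{t\le T}|x_t|$. The Skorokhod topology is induced by the metric
\[
d_T(x,y):=\inf_\lambda\max\{\|\lambda-\mathrm{id}\|_\infty,\|x-y\circ\lambda\|_\infty\}\le\|x-y\|_\infty,
\]
where $\lambda$ ranges over the increasing homeomorphisms of $[0,T]$. This space is separable and its Borel $\sigma$-field is generated by the coordinate maps \cite[Section 12]{Bi99}. As on every separable metric space, weak convergence is equivalent to convergence of the expectations of all bounded Lipschitz functions \cite[Theorem 11.3.3]{Du02}.

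\section{Setting and discussion of the main result}\label{sec:main}

\subsection{Randomization on a grid}
The setting is that of \cite{BT24}. The noise consists of a $p$-dimensional standard Brownian motion $B$ and an independent Poisson random measure $N$ on $(0,T]\times\bR^q_0$ with intensity $\nu_s(\od z)\od s$. Each $\nu_s$ is a L\'evy measure, and there is an $\mathfrak r\in[0,\infty]$ such that
\begin{equation}\label{eq:levy}
\int_0^T\!\!\int_{\bR^q_0}\big(|z|^2\1_{\{|z|\le R\}}+\1_{\{|z|>R\}}\big)\,\nu_s(\od z)\od s<\infty
\end{equation}
for $R=\mathfrak r$. The integrand is always at least $1\wedge|z|^2$, and for $0<R<\infty$ it is at most $(R^2\vee R^{-2})(1\wedge|z|^2)$. Hence \eqref{eq:levy} holds for every $R\in(0,\infty)\cup\{\mathfrak r\}$.

For $n\in\bN$, let $\Pi_n$ be a finite partition of $(0,T]$ into \emph{cells} $I^n_i=(t^n_{i-1},t^n_i]$, and let $|\Pi_n|$ be the largest cell length. We assume throughout that $|\Pi_n|\to0$. To each cell belongs a draw $\xi^n_i$. For fixed $n$, the draws are independent, uniform on $[0,1]^d$, and independent of $(B,N)$. Put
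\[
\xi^n(s):=\xi^n_i,\qquad s\in I^n_i .
\]
Stochastic integrals with index $n$ refer to the usual augmentation $\bF^n$ of the filtration generated by $(B,N,\xi^n)$.

\subsection{The grid-sampling random measures and their limits}
A randomized control selects its action at time $s$ as a function of time, state and $\xi^n(s)$. The resulting dynamics are driven by the measures
\begin{align*}
M^n_D(\od s,\od u)&:=\delta_{\xi^n(s)}(\od u)\,\od s,\\
M^n_{B^{(l)}}(t,C)&:=\int_0^t\1_C(\xi^n(s))\,\od B^{(l)}_s,\qquad C\subseteq[0,1]^d\text{ Borel},\quad l=1,\dots,p,\\
M^n_J(\od s,\od z,\od u)&:=\delta_{\xi^n(s)}(\od u)\,N(\od s,\od z).
\end{align*}
We give their limits the index $n=\infty$. Thus $M^\infty_D(\od s,\od u):=\od u\,\od s$. The $M^\infty_{B^{(l)}}$ are white noises, that is, continuous orthogonal martingale measures with intensity $M^\infty_D$. Finally, $M^\infty_J$ is a Poisson random measure on $\bfV$ with intensity $\nu_s(\od z)\,\od u\,\od s$. The $p$ white noises and $M^\infty_J$ are independent.

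For every $n\in\bN\cup\{\infty\}$, the orthogonal martingale measure $M^n_{B^{(l)}}$ has intensity $M^n_D$, and $M^n_J$ has the compensator
\begin{equation}\label{eq:comp}
\mu^n_J(\od s,\od z,\od u):=\nu_s(\od z)\,M^n_D(\od s,\od u),
\end{equation}
see Appendix \ref{app:integrals}. We write $\tilde M^n_J:=M^n_J-\mu^n_J$.

\subsection{Limit theorem}
The following is \cite[Theorem 2.7]{BT24} in vector notation.

\begin{theo}[Bender and Thuan]\label{thm:limit}
Let $R\in(0,\infty)\cup\{\mathfrak r\}$, and let $f_0,\dots,f_p\colon\bfU\to\bR^m$ and $f_{p+1},f_{p+2}\colon\bfV\to\bR^m$ be bounded and measurable. For $n\in\bN\cup\{\infty\}$ put
\[
\cX^n:=f_0\bullet M^n_D+\sum_{l=1}^pf_l\bullet M^n_{B^{(l)}}
+\big(f_{p+1}|z|\1_{\{|z|\le R\}}\big)\bullet\tilde M^n_J
+\big(f_{p+2}\1_{\{|z|>R\}}\big)\bullet M^n_J .
\]
Then $\cX^n\to\cX^\infty$ weakly in the Skorokhod topology on $\bD_T(\bR^m)$.
\end{theo}

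Our proof gives more at no extra cost. For c\`adl\`ag processes $X$ and $Y$ define
\[
\beta(X,Y):=\sup_F\big|\bE[F(X)]-\bE[F(Y)]\big|,
\]
where $F$ ranges over the Borel functions on $\bD_T(\bR^m)$ with $|F(x)-F(y)|\le1\wedge\|x-y\|_\infty$ for all $x,y$. Clearly $\beta$ depends only on the two laws and satisfies the triangle inequality, and
\begin{equation}\label{eq:coupling}
\beta(X,Y)\le\bE[1\wedge\|X-Y\|_\infty]
\end{equation}
if $X$ and $Y$ are defined on one probability space.

Call a tuple $\varphi=(b,a,g,h)$, with $a=(a_1,\dots,a_p)$, of measurable functions $b,a_l\colon\bfU\to\bR^m$ and $g,h\colon\bfV\to\bR^m$ \emph{admissible} if
\[
[\varphi]:=\|b\|_{\bfL^1(M^\infty_D)}+2\sum_{l=1}^p\|a_l\|_{\bfL^2(M^\infty_D)}
+2\|g\|_{\bfL^2(\mu^\infty_J)}+\int_{\bfV}(1\wedge|h|)\,\od\mu^\infty_J<\infty .
\]
For such $\varphi$ and $n\in\bN\cup\{\infty\}$ set
\[
\cI^n(\varphi):=b\bullet M^n_D+\sum_{l=1}^pa_l\bullet M^n_{B^{(l)}}+g\bullet\tilde M^n_J+h\bullet M^n_J .
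\]
The integrals exist by Lemma \ref{lem:stability} below.

\begin{theo}\label{thm:uniform}
For every admissible $\varphi$, one has $\beta(\cI^n(\varphi),\cI^\infty(\varphi))\to0$ as $n\to\infty$.
\end{theo}

\begin{rema}
Convergence in $\beta$ is strictly stronger than weak convergence in the Skorokhod topology. For example, the deterministic paths $\1_{[T/2+1/n,T]}$ converge to $\1_{[T/2,T]}$ in $d_T$, but $F(x)=1\wedge|x_{T/2}|$ shows that their $\beta$-distance from the limit is $1$.
\end{rema}

\subsection{Comparison to the proof of Bender and Thuan}
The proof in \cite[Section 3]{BT24} first shows, by means of a random deformation of time, that $\cX^n$ is close to its step interpolation. It then computes the characteristics of the limit (Lemma 3.1 there), expands test functions of the increments by It\^o's formula (Proposition 3.4), and proves convergence of the three modified characteristics (Lemmas 3.5--3.7). Tightness and the identification of the limit are supplied by the theorem of Jacod and Shiryaev.

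None of these steps is needed below. Beyond the defining properties of the measures and their integrals, we use Doob's $\bfL^2$-inequality, the continuity of Brownian paths, and the marking theorem for a Poisson random measure of finite intensity. The Skorokhod metric enters only through the inequality $d_T(x,y)\le\|x-y\|_\infty$.

\section{Proof of Theorems \ref{thm:limit} and \ref{thm:uniform}}\label{sec:proof}

\subsection{Preliminaries}
Theorem \ref{thm:uniform} implies Theorem \ref{thm:limit}. Indeed, $\cX^n=\cI^n(\varphi)$ for
\[
b=f_0,\qquad a_l=f_l,\qquad g=f_{p+1}|z|\1_{\{|z|\le R\}},\qquad h=f_{p+2}\1_{\{|z|>R\}},
\]
and this tuple is admissible by \eqref{eq:levy}. Moreover, every bounded $d_T$-Lipschitz function is a multiple of one of the functions $F$ in the definition of $\beta$.

Call $\psi=(b,a,0,h)$ \emph{elementary} if $h$ vanishes on $\{|z|\le\kappa\}$ for some $\kappa>0$ and
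\begin{equation}\label{eq:elementary}
b=\sum_{k=1}^Kb_k\1_{A_k},\qquad a_l=\sum_{k=1}^Ka_{k,l}\1_{A_k},
\end{equation}
with $b_k,a_{k,l}\in\bR^m$ and pairwise disjoint Borel sets $A_k=(r_k,r_k']\times C_k\subseteq\bfU$. Such a tuple is admissible, because $\mu^\infty_J(\{|z|>\kappa\})<\infty$ by \eqref{eq:levy}. By the triangle inequality, Theorem \ref{thm:uniform} follows from the two assertions
\begin{equation}\label{eq:approx}
\inf_{\psi\text{ elementary}}\ \sup_{n\in\bN\cup\{\infty\}}\beta(\cI^n(\varphi),\cI^n(\psi))=0\qquad\text{for admissible }\varphi,
\end{equation}
and
\begin{equation}\label{eq:conv}
\lim_{n\to\infty}\beta(\cI^n(\psi),\cI^\infty(\psi))=0\qquad\text{for elementary }\psi .
\end{equation}

\subsection{Proof of assertion (\ref{eq:approx})}

\begin{lemm}\label{lem:stability}
For admissible $\varphi$ and $n\in\bN\cup\{\infty\}$, the process $\cI^n(\varphi)$ is well defined and
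\[
\bE[1\wedge\|\cI^n(\varphi)\|_\infty]\le[\varphi].
\]
\end{lemm}

\begin{proof}
Each $\xi^n(s)$ is uniform, and $\xi^n$ is independent of $N$. By Fubini's theorem, $M^n_D$ has mean measure $M^\infty_D$, and both $M^n_J$ and $\mu^n_J$ have mean measure $\mu^\infty_J$. This is also true for $n=\infty$. Hence, by Doob's inequality and the isometry \eqref{eq:isometry},
\[
\bE\big[\|a_l\bullet M^n_{B^{(l)}}\|_\infty^2\big]\le4\int_\bfU|a_l|^2\,\od M^\infty_D,\qquad
\bE\big[\|g\bullet\tilde M^n_J\|_\infty^2\big]\le4\int_\bfV|g|^2\,\od\mu^\infty_J .
\]
For the two pathwise integrals, using $1\wedge\sum_j|x_j|\le\sum_j(1\wedge|x_j|)$ in the second one,
\[
\bE\big[\|b\bullet M^n_D\|_\infty\big]\le\int_\bfU|b|\,\od M^\infty_D,\qquad
\bE\big[1\wedge\|h\bullet M^n_J\|_\infty\big]\le\int_\bfV(1\wedge|h|)\,\od\mu^\infty_J .
\]
The finiteness of the right-hand sides also gives the existence of the integrals; for the last one, note that $\sum_j(1\wedge|x_j|)<\infty$ implies $\sum_j|x_j|<\infty$. Apply the Cauchy--Schwarz inequality to the martingale terms and add up.
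\end{proof}

Since $\cI^n$ is linear, the lemma and \eqref{eq:coupling} give
\begin{equation}\label{eq:lipschitz}
\beta(\cI^n(\varphi),\cI^n(\varphi'))\le[\varphi-\varphi'],\qquad n\in\bN\cup\{\infty\},
\end{equation}
for admissible $\varphi$ and $\varphi'$. Now fix an admissible $\varphi=(b,a,g,h)$ and $\ep>0$. Put
\[
g_\kappa:=g\1_{\{|z|>\kappa,\ |g|\le1/\kappa\}},\qquad h_\kappa:=h\1_{\{|z|>\kappa\}},\qquad\varphi_\kappa:=(b,a,g_\kappa,h_\kappa).
\]
By dominated convergence, $[\varphi-\varphi_\kappa]<\ep$ for some $\kappa>0$. The function $g_\kappa$ is $\mu^\infty_J$-integrable, so $g_\kappa\bullet\tilde M^n_J=g_\kappa\bullet M^n_J-g_\kappa\bullet\mu^n_J$. By \eqref{eq:comp}, the last term can be moved into the drift. That is, $\cI^n(\varphi_\kappa)=\cI^n(\varphi')$ for all $n\in\bN\cup\{\infty\}$, where
\[
\varphi':=(b',a,0,g_\kappa+h_\kappa),\qquad b'(s,u):=b(s,u)-\int_{\bR^q_0}g_\kappa(s,z,u)\,\nu_s(\od z),
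\]
and $b'\in\bfL^1(M^\infty_D)$. Step functions on boxes are dense in $\bfL^1(M^\infty_D)$ and in $\bfL^2(M^\infty_D)$. Approximating $b',a_1,\dots,a_p$ by such functions and passing to a common refinement of the boxes, we obtain an elementary $\psi$ with $[\varphi'-\psi]<\ep$. Two applications of \eqref{eq:lipschitz} give $\beta(\cI^n(\varphi),\cI^n(\psi))<2\ep$ for all $n\in\bN\cup\{\infty\}$. \qed

\subsection{Proof of assertion (\ref{eq:conv})}
Fix an elementary $\psi=(b,a,0,h)$, with $\kappa$ and \eqref{eq:elementary} as in the definition. Enlarge the probability space by real standard Brownian motions $W=(W_{k,l})_{k\le K,\,l\le p}$ and uniform random variables $\eta_1,\eta_2,\dots$ on $[0,1]^d$, independent of each other and of everything introduced so far. We construct copies of $\cI^n(\psi)$ and $\cI^\infty(\psi)$ which are uniformly close.

\smallskip
\textbf{\textit{Step 1: The clocks.}} Let $\tau^n_k:=\1_{A_k}\bullet M^n_D$, so that
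\[
\tau^n_k(t)=\int_0^t\1_{A_k}(s,\xi^n(s))\,\od s\quad\text{and}\quad\tau^\infty_k(t)=\bE[\tau^n_k(t)],\qquad n\in\bN .
\]
The process $\tau^n_k-\tau^\infty_k$ is $1$-Lipschitz. Its increment over $I^n_i$ is a centered function of $\xi^n_i$, so these increments are independent. Doob's inequality at the grid points, and the Lipschitz bound between them, give
\begin{equation}\label{eq:clock}
\bE\big[\|\tau^n_k-\tau^\infty_k\|_\infty\big]\le2\Big(\sum_i(t^n_i-t^n_{i-1})^2\Big)^{1/2}+|\Pi_n|\le2\sqrt{T|\Pi_n|}+|\Pi_n|\to0 .
\end{equation}
For $n\in\bN\cup\{\infty\}$ define
\[
Y^n_t:=\sum_{k=1}^K\Big(b_k\,\tau^n_k(t)+\sum_{l=1}^pa_{k,l}\,W_{k,l}(\tau^n_k(t))\Big).
\]
The clocks take values in $[0,T]$, where the paths of $W$ are uniformly continuous. Thus \eqref{eq:clock} implies
\begin{equation}\label{eq:Y}
\|Y^n-Y^\infty\|_\infty\to0\quad\text{in probability.}
\end{equation}

\smallskip
\textbf{\textit{Step 2: The Brownian part.}} Let $G^n_{k,l}:=\1_{A_k}\bullet M^n_{B^{(l)}}$, so that
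\[
\cI^n(\psi)=\sum_{k=1}^K\Big(b_k\,\tau^n_k+\sum_{l=1}^pa_{k,l}\,G^n_{k,l}\Big)+h\bullet M^n_J .
\]
For $n\in\bN$, the definition of $M^n_{B^{(l)}}$ gives
\[
G^n_{k,l}(t)=\int_0^t\1_{(r_k,r_k']}(s)\1_{C_k}(\xi^n(s))\,\od B^{(l)}_s .
\]
This is a finite sum of Brownian increments over deterministic intervals, with coefficients depending only on $\xi^n$. Since $B$ is independent of $(N,\xi^n)$ and the $A_k$ are disjoint, the family $(G^n_{k,l}(t))_{k,l,t}$ is, conditionally on $(N,\xi^n)$, centered Gaussian with covariance
\[
\bE\big[G^n_{k,l}(s)\,G^n_{k',l'}(t)\,\big|\,N,\xi^n\big]=\1_{\{(k,l)=(k',l')\}}\,\tau^n_k(s\wedge t).
\]
The family $(W_{k,l}(\tau^n_k(t)))_{k,l,t}$ has the same conditional law. The clocks and $h\bullet M^n_J$ are functions of $(N,\xi^n)$. Therefore
\begin{equation}\label{eq:law-n}
\cI^n(\psi)\eqlaw Y^n+h\bullet M^n_J,\qquad n\in\bN .
\end{equation}
Likewise, the white noise integrals $G^\infty_{k,l}(t)$ form a centered Gaussian family with covariance $\1_{\{(k,l)=(k',l')\}}\tau^\infty_k(s\wedge t)$, independent of $M^\infty_J$ (see Appendix \ref{app:noise}). As $h$ vanishes on $\{|z|\le\kappa\}$, it follows that
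\begin{equation}\label{eq:law-infty}
\cI^\infty(\psi)\eqlaw Y^\infty+h\bullet\hat M
\end{equation}
for \emph{any} Poisson random measure $\hat M$ with intensity $\1_{\{|z|>\kappa\}}\mu^\infty_J$ which is independent of $W$.

\smallskip
\textbf{\textit{Step 3: The jump part.}} On $\{|z|>\kappa\}$, the intensity of $N$ is finite and its time marginal has no atoms. So, almost surely, $N$ has finitely many points $(S_j,Z_j)$ there, and they can be ordered so that $S_1<S_2<\cdots$. Let $E_n$ be the event that no cell of $\Pi_n$ contains two of the $S_j$. It occurs whenever $|\Pi_n|$ is smaller than all gaps between the $S_j$, and hence $\bP(E_n)\to1$. Define
\[
U^n_j:=\begin{cases}\xi^n(S_j)&\text{on }E_n,\\ \eta_j&\text{on }E_n^c,\end{cases}
\qquad\qquad
\hat M^n:=\sum_j\delta_{(S_j,Z_j,U^n_j)} .
\]
The event $E_n$ is determined by $N$, and on $E_n$ the $\xi^n(S_j)$ are the draws of distinct cells. In both cases, therefore, the marks $U^n_j$ are independent and uniform conditionally on $N$. By the marking theorem (Appendix \ref{app:marking}), $\hat M^n$ is a Poisson random measure with intensity $\1_{\{|z|>\kappa\}}\mu^\infty_J$. It is independent of $W$, so \eqref{eq:law-infty} holds with $\hat M=\hat M^n$. On $E_n$ we have $h\bullet\hat M^n=h\bullet M^n_J$ by construction. Combining \eqref{eq:law-n}, \eqref{eq:law-infty}, \eqref{eq:coupling} and \eqref{eq:Y}, we conclude that
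\begin{align*}
\beta(\cI^n(\psi),\cI^\infty(\psi))&=\beta\big(Y^n+h\bullet M^n_J,\;Y^\infty+h\bullet\hat M^n\big)\\
&\le\bP(E_n^c)+\bE\big[1\wedge\|Y^n-Y^\infty\|_\infty\big]\to0 .
\end{align*}
This proves \eqref{eq:conv}, and with it Theorems \ref{thm:limit} and \ref{thm:uniform}. \qed

\appendix

\section{Background on martingale measures and Poisson random measures}\label{app}

\subsection{Intensities and integrals}\label{app:integrals}
Let $M$ be an orthogonal martingale measure with intensity $\mu$, or let $M=P-\mu$ for an integer-valued random measure $P$ whose compensator $\mu$ has no atoms in time. If $H$ is deterministic and $\bE\int|H|^2\,\od\mu<\infty$, then $H\bullet M$ is a c\`adl\`ag square integrable martingale, linear in $H$, and
\begin{equation}\label{eq:isometry}
\bE\big[|(H\bullet M)_T|^2\big]=\bE\int|H|^2\,\od\mu .
\end{equation}
In the first case, $(\1_{(r,r']\times C}\bullet M)_t=M(t\wedge r',C)-M(t\wedge r,C)$ by definition. In the second case, $H\bullet M=H\bullet P-H\bullet\mu$ if also $\bE\int|H|\,\od\mu<\infty$. See \cite[Chapter 2]{Wa86} or \cite[Section I]{KM90} for the first case, and \cite[II.1.28 and II.1.33]{JS03} for the second.

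These facts apply to the measures of Section \ref{sec:main}. For $n=\infty$ this holds by definition. For $n\in\bN$, the process $\xi^n$ is left-continuous, hence $\bF^n$-predictable. By independence, $B$ remains a Brownian motion in $\bF^n$ and $N$ keeps its compensator. The map $C\mapsto M^n_{B^{(l)}}(t,C)$ is additive with second moment $t\int_C\od u$, hence countably additive in $\bfL^2(\bP)$, and
\[
\big\langle M^n_{B^{(l)}}(\cdot,C),M^n_{B^{(l)}}(\cdot,C')\big\rangle_t=\int_0^t\1_{C\cap C'}(\xi^n(s))\,\od s=M^n_D\big((0,t]\times(C\cap C')\big).
\]
So $M^n_{B^{(l)}}$ is orthogonal with intensity $M^n_D$. The measure $\mu^n_J$ is predictable, and for every predictable $H\ge0$,
\[
\bE\int H\,\od M^n_J=\bE\int H(s,z,\xi^n(s))\,N(\od s,\od z)=\bE\int H(s,z,\xi^n(s))\,\nu_s(\od z)\od s=\bE\int H\,\od\mu^n_J .
\]
So $\mu^n_J$ is the compensator of $M^n_J$.

\subsection{The law of white noise}\label{app:noise}
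White noise is often defined as a Gaussian family. We recall why the martingale definition gives the same law. For a real step function $\theta$ on $\bfU$, the process $G=\theta\bullet M^\infty_{B^{(l)}}$ is a continuous martingale with the deterministic bracket $\langle G\rangle=\theta^2\bullet M^\infty_D$. Thus $\exp(\mathrm iG+\frac12\langle G\rangle)$ is a bounded local martingale, and
\[
\bE\big[\exp(\mathrm iG_T)\big]=\exp\Big(-\frac12\int_\bfU\theta^2\,\od M^\infty_D\Big).
\]
By linearity in $\theta$, these integrals form a centered Gaussian family whose covariance is the inner product of $\bfL^2(M^\infty_D)$. Step 2 uses this for $\theta=\1_{A_k}\1_{\{s\le t\}}$, together with the independence of the limit measures.

\subsection{The marking theorem}\label{app:marking}
Let $\sum_j\delta_{X_j}$ be a Poisson random measure with finite intensity $\lambda$. Suppose that, conditionally on its points, the marks $U_j$ are independent with common law $Q$. Then $\sum_j\delta_{(X_j,U_j)}$ is a Poisson random measure with intensity $\lambda\otimes Q$, see \cite[Theorem 5.6]{LP17}. Indeed, its Laplace functional at a measurable $v\ge0$ is
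\[
\bE\Big[\prod_j\int\mathrm e^{-v(X_j,u)}\,Q(\od u)\Big]=\exp\Big(-\int(1-\mathrm e^{-v})\,\od(\lambda\otimes Q)\Big).
\]

\end{document}
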